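\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\BNPG}{\operatorname{BNPG}}

\title{Nearly Tight ETH Lower Bounds for Binary Public Goods Games on Nearly Complete, Vertex-Transitive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a binary networked public goods game, each player decides whether to make an investment that also benefits her neighbors. On a complete graph, identical players always have a pure-strategy Nash equilibrium, and one is easy to find. We ask how much of this survives when the network is nearly complete and the players remain indistinguishable: they share a utility function, given in the input, and the network is vertex-transitive. First, we show that an equilibrium can fail to exist with seven such players, but not with fewer. Next, suppose the missing links lie inside disjoint groups of at most $\delta$ players. Existence can then be decided in time $2^{\delta}\poly(n)$ for $n$ arbitrary players. We prove that the Exponential Time Hypothesis (ETH) rules out time $2^{o(\delta/\log^{48}\delta)}\poly(n)$, even for identical players on circulant graphs. Finally, for each fixed $\epsilon>0$, we prove NP-completeness for identical players on an explicit sequence of circulant graphs that have $\delta\le n^{\epsilon}$ and at most ten orbits on ordered pairs of distinct vertices. The complete graph has one such orbit.
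\end{abstract}

\section{Introduction}

Many public goods are local. A household that reports a crime or vaccinates a child bears a private cost, and the benefit goes to those around it. A binary networked public goods game (BNPG) models this with a graph. Each player either invests or does not, and her benefit depends on the number of investors in her neighborhood.

Yu, Zhou, Brantingham, and Vorobeychik~\cite{YZBV} studied the computation of pure-strategy Nash equilibria (PSNE) in these games. They looked for tractable cases by restricting the network and by making the players more alike. On a complete graph, they decide existence in polynomial time. If the players also share a benefit function, they show that a PSNE always exists and can be found by sorting.

Identical players on a complete graph are special in three ways. All players occupy equivalent positions, no link is missing, and all \emph{pairs} of players are equivalent. We keep the first property and ask how far the other two can be relaxed. Call a BNPG \emph{transitive} if the players have the same utility function and the graph is vertex-transitive. Call a graph \emph{$\delta$-nearly complete} if its missing links lie inside disjoint groups of at most $\delta$ vertices. We obtain three results. In the two hardness results, the common utility function is part of the input, as in~\cite{YZBV}.

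\begin{enumerate}
\item There is a transitive BNPG with seven players and no PSNE. It has the smallest possible number of players, degree, and number of non-neighbors per player (Theorem~\ref{th:seven}).

\item The polynomial-time result for complete graphs extends easily to time $2^{\delta}\poly(n)$ on $\delta$-nearly complete graphs, for arbitrary players. Our main result is that symmetry saves almost nothing. Under ETH, time $2^{o(\delta/\log^{48}\delta)}\poly(n)$ is impossible even for transitive games on circulant graphs (Corollary~\ref{cor:eth}). Thus polynomial time extends to $\delta=O(\log n)$ but, under ETH, not to $\delta=\log^{1+\epsilon}n$. Taking $\delta=n$ shows that, under ETH, exhaustive search is optimal for transitive games up to a polylogarithmic factor in the exponent.

\item For each fixed $\epsilon>0$, existence is NP-complete for transitive games on an explicit sequence of $n^{\epsilon}$-nearly complete circulant graphs with at most ten types of pairs up to automorphism (Theorem~\ref{th:ten}). Here the network depends only on the size of the instance. Everything else is encoded in the common benefit function.
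\end{enumerate}

The obstacle to such results is that a reduction cannot give different roles to different vertices. Any roles must arise in equilibrium, and every unintended equilibrium must be excluded. Our starting point is a rigidity property of the seven-player example. It lets a group of players reject prescribed numbers of investing neighbors. A single player cannot do this, since she always has a best response. Table~\ref{tab:results} collects the complexity results.

\subsection{Related Work}

Public goods on networks were studied by Bramoull\'e and Kranton~\cite{BK}. The work closest to ours concerns BNPGs with identical players. Yang and Wang~\cite{YW} proved that deciding whether a non-trivial PSNE exists is NP-hard. Maiti and Dey~\cite{MD} proved that PSNE existence is NP-complete for identical players with maximum degree nine, and on $3$-regular graphs with two utility functions. Their general reduction to identical players tells vertices apart by attaching different numbers of leaves, which vertex-transitivity forbids. They also gave an algorithm parameterized by distance from a complete graph, and showed that identical players always have a PSNE on paths, cycles, and bicliques.

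Another line of work fixes the best-response rule and lets the graph vary freely~\cite{PP,GN,KS,Gil}. In particular, Gilboa~\cite{Gil} proved NP-completeness, under Turing reductions, for every finite non-monotone rule. Those results restrict the utility function more than ours do, but they do not give vertex-transitive networks. We know of no earlier hardness result for BNPGs on such networks.

Beyond public goods, Brandt, Fischer, and Holzer showed that pure equilibria are tractable in anonymous games with a fixed number of actions~\cite{BFH1}, and hard in graphical games with symmetric local payoffs~\cite{BFH2}. Daskalakis and Papadimitriou~\cite{DP} proved NEXP-completeness for identical players on succinctly described grids. Their players may have many actions and may distinguish their neighbors. Codenotti, Gerace, and Vigna~\cite{CGV} proved hardness of clique and coloring on circulant graphs.

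We borrow two standard techniques. One is the use of Sidon sets to embed structures in Cayley graphs~\cite{BS}. The other is the use of routing networks~\cite{Benes,Waksman} to keep a reduction nearly linear in size, as in~\cite{PS}.

\section{Model}

Let $G=(V,E)$ be a finite simple undirected graph on $n$ players. Player $v$ chooses $x_v\in\{0,1\}$, where $1$ means investing. If $n_v$ of her neighbors invest, her utility is
\[
g_v(x_v+n_v)-c_vx_v,
\]
where $g_v$ is non-decreasing and $c_v$ is her cost. A PSNE is a profile in which no player gains by changing her action. The input lists the graph, the costs, and the values $g_v(0),\dots,g_v(n)$ explicitly, so deciding whether a PSNE exists is in NP.

\begin{defn}
A BNPG is \emph{fully homogeneous} if all players have the same $g$ and $c$. It is \emph{transitive} if, in addition, $G$ is vertex-transitive.
\end{defn}

As in~\cite{GN}, a \emph{pattern} is a function $T:\N\to\{0,1\}$, where $\N=\{0,1,\dots\}$. We write $\BNPG(G,T)$ for the fully homogeneous game with $g(k)=\sum_{j<k}T(j)$ and $c=1/2$. No player in this game is ever indifferent, and $x$ is a PSNE exactly when $x_v=T(n_v)$ for every $v$. All of our examples have this form.

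\begin{defn}
A graph is \emph{$\delta$-nearly complete} if every connected component of its complement has at most $\delta$ vertices. Its \emph{pair types} are the orbits of its automorphism group on ordered pairs of distinct vertices.
\end{defn}

A \emph{circulant} is a graph isomorphic to a Cayley graph of a cyclic group. Circulants are vertex-transitive, and their complements are circulants.

The \emph{lexicographic product} $G[H]$ replaces each vertex of $G$ by a copy of $H$, called a \emph{cell}, and joins two cells completely when the corresponding vertices are adjacent. This product is associative. We write $rH=\overline{K_r}[H]$ for $r$ disjoint copies of $H$. Note that $K_r[H]$ is $|H|$-nearly complete. In any profile on $G[H]$, all members of a cell have the same number of investing neighbors outside the cell. We call this number the \emph{offset} of the cell.

\begin{proposition}\label{p:product}
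If $G$ and $H$ are circulants with $s$ and $t$ pair types, then $G[H]$ is a circulant with at most $s+t$ pair types.
\end{proposition}
\begin{proof}
Let $S\subseteq\Z_a$ and $S'\subseteq\Z_b$ be the connection sets of $G$ and $H$. Then $G[H]$ is the Cayley graph of $\Z_{ab}$ with connection set $\{z: z\bmod a\in S\}\cup aS'$. Automorphisms of $G$ permute the cells, and automorphisms of $H$ act independently inside each cell. Hence there are at most $s$ types of pairs in different cells and at most $t$ types of pairs in a common cell.
\end{proof}

\section{Transitive BNPG}

We first construct a transitive game without a PSNE. We then use its graph to make transitive games enforce general constraints.

\subsection{Existence of PSNE}

Let $F$ be the complement of the cycle on seven vertices. It is a $4$-regular circulant with three pair types. A pattern on $F$ is a word $t_0t_1t_2t_3t_4$, where $t_j=T(j)$. The \emph{size} of a profile is its number of investors.

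\begin{lemma}\label{l:seven}
The game on $F$ has no PSNE of size $1$ or $6$. It has a PSNE of each remaining size exactly under the following condition.
\begin{center}
\begin{tabular}{cl@{\qquad\qquad}cl}
\toprule
size & condition & size & condition\\
\midrule
$0$ & $t_0=0$ & $7$ & $t_4=1$\\
$2$ & $t_0t_1t_2=100$ & $5$ & $t_2t_3t_4=110$\\
$3$ & $t_0t_1t_2t_3=1100$ & $4$ & $t_1t_2t_3t_4=1100$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
Size $0$ is immediate. Consider a PSNE of size $k\in\{1,2,3\}$. Number the players along the missing cycle, so that
\[
n_v=k-(x_{v-1}+x_v+x_{v+1}).
\]
The $7-k>k$ non-investors form at most $k$ maximal runs along this cycle, so some run has length at least two. Its first member has $n_v=k-1$, which gives $t_{k-1}=0$. An investor lying between two non-investors would also have $n_v=k-1$, so there is no such investor. The investors therefore form a single run of length two or three.

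For a run of length two, the investors have $n_v=0$, and the other players take both values $1$ and $2$. For a run of length three, the investors take both values $0$ and $1$, and the others take both values $2$ and $3$. This proves the claims for sizes up to three.

Finally, $x$ is a PSNE for $t$ if and only if $\mathbf 1-x$ is a PSNE for the pattern $t'_j=1-t_{4-j}$. This gives the remaining sizes.
\end{proof}

\begin{theorem}\label{th:seven}
The transitive game $\BNPG(F,11010)$ has no PSNE. In contrast, every fully homogeneous BNPG on a $d$-regular graph has a PSNE if $d\le3$, if $d\ge n-2$, or if $n\le6$.
\end{theorem}
\begin{proof}
The word $11010$ meets none of the conditions in Lemma~\ref{l:seven}.

The second statement follows from known arguments. Break ties arbitrarily to obtain a pattern $T$ of best responses. If $T(0)=0$ or $T(d)=1$, a constant profile is a PSNE. Otherwise, for $d\le3$, the word $T(0)\cdots T(d)$ is either $1^t0^{d+1-t}$ or $1010$. In the first case, any investor set $X$ minimizing $|E(G[X])|-(t-\frac12)|X|$ is a PSNE (see~\cite{KS}). In the second case we must solve $(I+A)x=\mathbf 1$ over $\mathbb F_2$, where $A$ is the adjacency matrix. This symmetric system is solvable because $(I+A)z=0$ implies $\mathbf 1^{\top}z=z^{\top}(I+A)z=0$ (see~\cite{Sutner,PP}).

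If $d\ge n-2$, then $G=K_r[\overline{K_s}]$ with $s\in\{1,2\}$. Let $j$ be the least integer in $\{0,\dots,r-1\}$ with $T(sj)=0$, or let $j=r$ if there is none. Letting exactly $j$ whole cells invest gives a PSNE. Finally, $n\le6$ implies $d\le3$ or $d\ge n-2$.
\end{proof}

\subsection{Games that Enforce Labelings}

A pattern is defined at every number of investing neighbors. We now allow undefined values, and also more than two actions.

\begin{defn}
Let $f$ be a partial function from $\N$ to $\{0,\dots,q\}$. An \emph{$f$-labeling} of $G$ is a map $y:V\to\{0,\dots,q\}$ such that, for every $v$, the value $f\bigl(\sum_{u\sim v}y_u\bigr)$ is defined and equals $y_v$.
\end{defn}

\begin{lemma}\label{l:veto}
For every partial function $P$ from $\N$ to $\{0,1\}$ there is a pattern $T$ with the following property. For every graph $G$, the PSNEs of $\BNPG(G[7F],T)$ are exactly the profiles that are constant on each cell and whose cell values form a $P$-labeling of $G$.
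\end{lemma}
\begin{proof}
Define $T$ in blocks of length $49$:
\[
T(49k)\cdots T(49k+48)=
\begin{cases}
0^{14}\,1^{35} & \text{if } P(k)=0,\\
1^{49} & \text{if } P(k)=1,\\
1101\,0^{10}\,1^{35} & \text{if } P(k)\text{ is undefined.}
\end{cases}
\]
Call $T(s)\cdots T(s+4)$ the \emph{window at $s$}. A profile is a PSNE if and only if, in each cell, all seven copies of $F$ are in equilibrium for the window at the offset of that cell.

The following table lists every window that can occur in $T$, with the equilibrium sizes given by Lemma~\ref{l:seven}.
\begin{center}
\begin{tabular}{lc@{\qquad}lc}
\toprule
window & sizes & window & sizes\\
\midrule
$11111$, $11101$ & $7$ & $10000$ & $2$\\
$11110$ & $5$ & $00000$, $01000$ & $0$\\
$11100$ & $4$ & $0^i1^{5-i}$ $(1\le i\le4)$ & $0,7$\\
$11000$ & $3$ & $11010$, $10100$ & none\\
\bottomrule
\end{tabular}
\end{center}
For each window, all equilibrium sizes are congruent modulo $7$. A cell contains seven copies of $F$, so in a PSNE its number of investors is divisible by $7$. This holds for every cell, so every offset is divisible by $7$.

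A window at a multiple of $7$ is $00000$, $11111$, or $11010$. Hence every cell has $0$ or $49$ investors. The offset of a cell is therefore $49k$, where $k$ counts the adjacent cells that invest. The window at $49k$ forces the action $P(k)$ if this value is defined, and admits no equilibrium otherwise. So the cell values form a $P$-labeling. Conversely, these same windows show that every $P$-labeling gives a PSNE.
\end{proof}

For $q\ge1$ define
\[
H_q=\bigl((2q+1)K_q\bigr)[7F].
\]
This graph has $49q(2q+1)$ vertices. By Proposition~\ref{p:product}, it is a circulant with at most $1+1+1+3=6$ pair types.

\begin{theorem}\label{th:label}
For every partial function $f$ from $\N$ to $\{0,\dots,q\}$ there is a pattern $T$ such that, for every graph $G$, the game $\BNPG(G[H_q],T)$ has a PSNE if and only if $G$ has an $f$-labeling. The values $T(0),\dots,T(n)$ can be computed in polynomial time from $q$ and $f(0),\dots,f(n)$.
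\end{theorem}
\begin{proof}
Put $b=2q+1$ and $\Phi=\{bs+f(s): f(s)\text{ is defined}\}$. Distinct members of $\Phi$ differ by at least $q+1\ge2$. We may therefore set $P(k)=0$ if $k\in\Phi$, set $P(k)=1$ if $k+1\in\Phi$, and leave $P$ undefined elsewhere. Let $T$ be the pattern of Lemma~\ref{l:veto}. It remains to show that $G[bK_q]$ has a $P$-labeling if and only if $G$ has an $f$-labeling.

Consider one copy of $K_q$ with $z$ investors, in a cell with offset $s$. Its investors, if any, require $P(s+z-1)=1$. Its non-investors, if any, require $P(s+z)=0$. Each requirement is equivalent to
\begin{equation}\label{eq:clique}
s+z\in\Phi.
\end{equation}
For a given $s$, at most one $z\in\{0,\dots,q\}$ satisfies~\eqref{eq:clique}. So in a $P$-labeling, all $b$ cliques in the cell of $v$ have the same number $y_v$ of investors.

In any profile with this property, the cell of $v$ has offset $b\sum_{u\sim v}y_u$. Since $q<b$, condition~\eqref{eq:clique} then holds if and only if $y_v=f(\sum_{u\sim v}y_u)$. This proves both directions.
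\end{proof}

\subsection{Weighted Constraints}

The next step lets a vertex weight its neighbors differently and choose among several labels.

Let $p\ge5$ be prime and let $1\le q\le p-2$. Let $w:V\times V\to\{0,\dots,p^2\}$ be symmetric with zero diagonal, and let $R\subseteq\{0,\dots,q\}\times\Z_{p^2}$. A \emph{$(w,R)$-labeling} is a map $y:V\to\{0,\dots,q\}$ such that
\[
\Bigl(y_v,\ \sum_u w(v,u)\,y_u \bmod p^2\Bigr)\in R\qquad\text{for every }v.
\]

For $0\le k\le p^3$, let $I_k\subseteq\Z_{p^3}$ be a cyclic interval of $k$ residues with $I_k=-I_k$. For odd $k$ we center it at zero. For even $k$ we take the complement of $I_{p^3-k}$. Define a graph $G_w$ on $V\times\Z_{p^3}$ by joining $(v,t)$ to $(v,t\pm1)$, and to $(u,t+s)$ for all $u\ne v$ and $s\in I_{p\,w(v,u)}$. Finally, define
\[
f_R(k)=a\quad\text{if } k\equiv 2a+pz \pmod{p^3}\text{ for some }(a,z)\in R,
\]
and leave $f_R$ undefined elsewhere. This is unambiguous, because $k\bmod p$ determines $a$.

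\begin{lemma}\label{l:weights}
The graph $G_w$ has an $f_R$-labeling if and only if a $(w,R)$-labeling exists.
\end{lemma}
\begin{proof}
Let $A$ be the adjacency matrix of $G_w$. Suppose $y$ takes a constant value $y_v$ on each fiber $\{v\}\times\Z_{p^3}$. Then
\[
(Ay)(v,t)=2y_v+p\sum_u w(v,u)\,y_u,
\]
so $y$ is an $f_R$-labeling exactly when $(y_v)$ is a $(w,R)$-labeling. It suffices to show that every $f_R$-labeling $y$ is constant on fibers.

We work modulo $p$. The definition of $f_R$ gives $(A-2I)y=0$. Let $U$ be the operator that shifts $t$ by one, and put $D=U-I$. Then $D^{p^3}=U^{p^3}-I=0$ and $I+U+\dots+U^{p-1}=D^{p-1}$. Each interval used in $G_w$ splits into intervals of length $p$. Hence $A=U+U^{-1}+D^{p-1}B$ for some matrix $B$ that commutes with $U$. It follows that
\[
A-2I=U^{-1}\bigl(I+UD^{p-3}B\bigr)D^2 .
\]
The matrix $UD^{p-3}B$ is nilpotent, so the factor in parentheses is invertible. Thus $D^2y=0$, which says that $y$ is an arithmetic progression modulo $p$ along each fiber. A progression with nonzero difference would take all $p$ residues, but there are only $q+1<p$ labels. Therefore $y$ is constant on each fiber.
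\end{proof}

\section{Games on Nearly Complete Graphs}

\subsection{Computing a PSNE}

The algorithm of~\cite{YZBV} for complete graphs tries each possible total number of investors. The same idea gives the following upper bound.

\begin{proposition}\label{p:upper}
For any BNPG on a $\delta$-nearly complete graph, one can find a PSNE, or determine that none exists, in time $2^{\delta}\poly(n)$.
\end{proposition}
\begin{proof}
Call the components of the complement \emph{groups}, and try each total $K\in\{0,\dots,n\}$. If a group has $k$ investors, each of its members has $K-k$ investing neighbors outside it. By enumerating the at most $2^\delta$ profiles of a group, we find all $k$ for which its members can be best-responding. Dynamic programming then decides whether we can choose one such $k$ per group with sum $K$.
\end{proof}

\subsection{A Nearly Matching Lower Bound}

We show that transitive games can encode satisfiability with only polylogarithmic overhead.

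\begin{theorem}\label{th:main}
Given a $3$-CNF formula $\varphi$ with $m\ge2$ clauses and an integer $r\ge1$, one can construct in time $\poly(m,r)$ a transitive game $\BNPG(K_r[H],T)$ that has a PSNE if and only if $\varphi$ is satisfiable. Here $H$ is a circulant that does not depend on $r$, and $m\le|H|=O(m\log^{48}m)$.
\end{theorem}
\begin{proof}
We construct a weighted labeling problem on a ring. Its constraints force the labels to select an origin. The formula is stored in the weights, and each vertex reads its part of the formula from its link to a marker at that origin.

\paragraph{Step 1: arrays and tests.}
By repeating literals, assume each clause has exactly three. Let $M=2^\ell$ be the least power of two with $M\ge3m$. Number the literal occurrences so that clause $k$, for $0\le k<m$, occupies $3k,3k+1,3k+2$. Let $\pi$ be a permutation of $\Z_M$ that cyclically permutes the occurrences of each variable and fixes all other points.

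We use the theorem of Bene\v{s}~\cite{Benes,Waksman}: every permutation of $\{0,1\}^\ell$ is a composition of $2\ell-1$ permutations, each of which changes only one fixed coordinate, and these can be found in time $\poly(2^\ell)$. Writing elements of $\Z_M$ in binary, we get $\pi=\pi_{2\ell-1}\circ\dots\circ\pi_1$, where $\pi_j(i)\in\{i,\,i+2^{e_j},\,i-2^{e_j}\}$ and $e_j$ depends only on $j$.

Introduce unknown \emph{arrays} $a_0,\dots,a_\ell,z_0,\dots,z_{2\ell-2}:\Z_M\to\{0,1\}$, and let $z_{2\ell-1}$ denote $z_0$. Impose the following \emph{tests} at every $i\in\Z_M$.
\begin{itemize}
\item[(A)] $a_0(i)=1$, and $a_j(i)=a_{j+1}(i)+a_{j+1}(i+2^j)$ as integers, for $0\le j<\ell$.
\item[(B)] $z_{j-1}(i)=z_j(\pi_j(i))$, for $1\le j\le2\ell-1$.
\item[(C)] If $i=3k$ with $0\le k<m$, then clause $k$ is true when the variables at its three occurrences take the values $z_0(i),z_0(i+1),z_0(i+2)$.
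\end{itemize}
Given $z_0$, the tests (B) can be satisfied exactly when $z_0\circ\pi=z_0$. So (B) and (C) can be satisfied together if and only if $\varphi$ is satisfiable.

By induction on $j$, the tests (A) imply $\sum_{0\le i<2^j}a_j(i)=1$. Thus $a_\ell$ has exactly one nonzero entry, which we call the \emph{marker}. Conversely, (A) holds, with the marker at $0$, when each $a_j$ is the indicator of the multiples of $2^j$.

There are $3\ell$ arrays and $3\ell+1$ tests. After padding with repeated inputs, each test $\kappa$ reads four bits $Z_t(i+d_t)$, for $t=0,1,2,3$. The arrays $Z_t$ and shifts $d_t$ depend on $\kappa$ but not on $i$. Put
\[
u_\kappa(i)=\sum_{t=0}^3 2^tZ_t(i+d_t).
\]
Encode the truth table of $\kappa$ at $i$ as an integer $0\le\rho_\kappa(i)<2^{16}$, so that the test passes exactly when bit number $u_\kappa(i)$ of $\rho_\kappa(i)$ is $1$. For the tests (A), the table does not depend on $i$.

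\paragraph{Step 2: the ring.}
For $0\le j<k$ let $\sigma_k(j)=j+2kj^2$. The sum $\sigma_k(j)+\sigma_k(j')$ determines $j+j'$ and $j^2+j'^2$, and hence the unordered pair $\{j,j'\}$.

Let $h=6\ell+1$. Assign the numbers $\sigma_h(0),\dots,\sigma_h(h-1)$ bijectively to the arrays and tests. Write $\theta_Z$ and $\theta_\kappa$ for these \emph{positions}. Put $L=2\sigma_h(h-1)+1=O(\ell^3)$ and $N=ML$. Any two positions sum to less than $L$. Therefore different ordered pairs of distinct positions have different differences modulo $L$. On the ring $\Z_N$, vertex $Li+\theta_Z$ will store $Z(i)$, and vertex $Li+\theta_\kappa$ will perform test $\kappa$ at $i$.

Define a symmetric function $\omega:\Z_N\to\N$, starting from zero, as follows.
\begin{itemize}
\item For each test $\kappa$ and each $t$, add $2^t$ to $\omega$ at $\pm(Ld_t+\theta_{Z_t}-\theta_\kappa)$.
\item For each test $\kappa$ in (B) or (C) and each $j\in\Z_M$, add $16\rho_\kappa(j)$ to $\omega$ at $\pm(-Lj+\theta_{a_\ell}-\theta_\kappa)$.
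\end{itemize}
The residue modulo $L$ of any of these arguments is nonzero, and it determines the array, the test, and the sign. Hence $\omega(0)=0$ and $\omega(s)\le15+16(2^{16}-1)<2^{20}$ for all $s$.

\paragraph{Step 3: labels and constraints.}
A \emph{valid label} is a number $b+3\sigma_L(\lambda)$, with a \emph{bit} $b\in\{0,1\}$ and a \emph{clock} $\lambda\in\Z_L$. Arguments of $\sigma_L$ are reduced to $\{0,\dots,L-1\}$. Let $q=O(L^3)$ be the largest valid label, and let $p=O(L^3)$ be the least prime exceeding $\max\{2q,2^{20}\}$.

Let $V$ consist of $r$ copies of $\Z_N$. Vertices in different copies have weight $p^2$. Within a copy, put $w(v,v+s)=p\,\omega(s)+1$ if $s=\pm1$, and $w(v,v+s)=p\,\omega(s)$ otherwise. All weights are at most $p^2$. Modulo $p^2$ the other copies contribute nothing, and the weighted sum at $v$ is $\alpha+p\beta$, where
\[
\alpha=y_{v-1}+y_{v+1}<p,\qquad \beta=\sum_s\omega(s)\,y_{v+s}\bmod p .
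\]
The relation $R$ imposes three conditions on $y_v$ and the two base-$p$ digits $\alpha,\beta$.
\begin{enumerate}
\item[(R1)] The label $y_v$ is valid, with bit $b$ and clock $\lambda$. Moreover, $b=0$ unless $\lambda$ is the position of an array.
\item[(R2)] $\lfloor\alpha/3\rfloor=\sigma_L(\lambda-1)+\sigma_L(\lambda+1)$.
\item[(R3)] Suppose $\lambda=\theta_\kappa$ for a test $\kappa$. Write
\[
\mu=\Bigl(\beta-3\sum_s\omega(s)\,\sigma_L(\lambda+s)\Bigr)\bmod p
\]
as $16\rho+u$ with $0\le u<16$. If $\kappa$ is in (A), bit number $u$ of its fixed truth table must be $1$. Otherwise, bit number $u$ of $\rho$ must be $1$.
\end{enumerate}

\paragraph{Step 4: correctness.}
We show that a $(w,R)$-labeling exists if and only if $\varphi$ is satisfiable.

$(\Rightarrow)$ Consider one copy of the ring, with bits $b_v$ and clocks $\lambda_v$. By (R1) and (R2), $\{\lambda_{v-1},\lambda_{v+1}\}=\{\lambda_v-1,\lambda_v+1\}$ for every $v$. Hence $\lambda_{v+1}-\lambda_v$ is constantly $1$ or constantly $-1$. Rotations and reflections preserve the weights, so we may assume $\lambda_v=v\bmod L$. Define $Z(i)=b_{Li+\theta_Z}$ for every array $Z$.

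At $v=Li+\theta_\kappa$, the subtraction in (R3) removes the clocks and leaves $\mu\equiv\sum_s\omega(s)b_{v+s}\pmod p$. By (R1), a term can be nonzero only if $s\equiv\theta_Z-\theta_\kappa\pmod L$ for some array $Z$. Since differences of positions are distinct, the only weights that count are those added for $\kappa$ itself, with the plus sign. Thus, modulo $p$,
\begin{equation}\label{eq:read}
\mu\equiv
\begin{cases}
u_\kappa(i) & \text{for $\kappa$ in (A)},\\[2pt]
u_\kappa(i)+16\sum_{j\in\Z_M}\rho_\kappa(j)\,a_\ell(i-j) & \text{for $\kappa$ in (B) or (C)}.
\end{cases}
\end{equation}
By the first case, all tests (A) pass, so there is exactly one marker. After rotating by a multiple of $L$, we may assume that it is at $0$. The second case then gives $\mu=u_\kappa(i)+16\rho_\kappa(i)$, since this number is less than $2^{20}<p$. So (R3) says that test $\kappa$ passes at $i$. All tests (B) and (C) therefore pass, and $\varphi$ is satisfiable.

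$(\Leftarrow)$ Choose arrays that pass all tests, with the marker at $0$. In each copy put $\lambda_v=v\bmod L$ and $b_{Li+\theta_Z}=Z(i)$, and set the other bits to zero. Then (R1) and (R2) hold by construction, and (R3) follows from~\eqref{eq:read}.

\paragraph{Step 5: the game.}
Apply Lemma~\ref{l:weights} and then Theorem~\ref{th:label}. This gives a game on $G_w[H_q]$ that has a PSNE if and only if $\varphi$ is satisfiable.

Weight $p^2$ joins two fibers completely. Hence $G_w=K_r[C]$, where $C$ is a Cayley graph of $\Z_N\times\Z_{p^3}$. The prime $p$ is odd and exceeds $L$, so it does not divide $N$, and $C$ is a circulant. The network is thus $K_r[H]$ for the circulant $H=C[H_q]$, and
\[
|H|=ML\cdot p^3\cdot49q(2q+1)=O(ML^{16})=O(m\log^{48}m).
\]
The weights and the relation $R$ can be tabulated in time $\poly(m)$, so the game can be written down in time $\poly(m,r)$.
\end{proof}

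ETH asserts that $3$-SAT cannot be solved in time subexponential in the number of variables. By the sparsification lemma~\cite{IPZ}, it also rules out time $2^{o(m)}$ for formulas with $m$ clauses.

\begin{corollary}\label{cor:eth}
Fix $\epsilon>0$. Consider deciding whether a transitive BNPG on a $\delta$-nearly complete circulant has a PSNE.
\begin{enumerate}
\item Under ETH, no algorithm runs in time $2^{o(\delta/\log^{48}\delta)}\poly(n)$, and none runs in time $2^{o(n/\log^{48}n)}$.
\item Under ETH, there is no polynomial-time algorithm even when $\delta\le\log^{1+\epsilon}n$.
\item The problem is NP-complete even when $\delta\le n^\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use Theorem~\ref{th:main} with $\delta=|H|$. For the first statement take $r=1$, so that $n=\delta$ and $\delta/\log^{48}\delta=O(m)$. For the second take $r=\lceil2^{\delta^{1/(1+\epsilon)}}\rceil$, so that $\delta\le\log_2^{1+\epsilon}n$ and $n=r\delta=2^{o(m)}$. For the third take $r=\delta^{\lceil1/\epsilon\rceil}$.
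\end{proof}

\section{Games on Graphs with Few Pair Types}

The preceding reduction stores the formula in the links of the network. One might hope for tractability when the links are as orderly as in a complete graph, up to a bounded number of pair types. The next theorem shows that the problem stays hard.

\begin{theorem}\label{th:ten}
For each fixed $\epsilon>0$ there is a sequence of circulants $G_2,G_3,\dots$, with $G_a$ constructible in time $\poly(a)$, such that:
\begin{enumerate}
\item each $G_a$ is $|G_a|^\epsilon$-nearly complete and has at most ten pair types;
\item deciding whether a given fully homogeneous BNPG on a graph of this sequence has a PSNE is NP-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
We reduce from \textsc{Independent Set}. Let $J$ be a graph on $\{1,\dots,a\}$ with $a\ge2$, and let $1\le k\le a$ be the target size.

\paragraph{Step 1: the rook's graph.}
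Let $Q$ be the graph on the entries of an $a\times(a+1)$ matrix, in which two entries are adjacent if they share a row or a column. It is a connected Cayley graph of the cyclic group $\Z_a\times\Z_{a+1}$, and it has at most three pair types.

Let $W$ be the operator that sums a real matrix over each closed neighborhood of $Q$. These neighborhoods have $2a$ entries. The space of matrices is the direct sum of the following eigenspaces of $W$:
\begin{itemize}
\item the constants, with eigenvalue $2a$;
\item the functions of the row that sum to zero, with eigenvalue $a$;
\item the functions of the column that sum to zero, with eigenvalue $a-1$;
\item the matrices with all row and column sums zero, with eigenvalue $-1$.
\end{itemize}
The four eigenvalues are distinct. Subtracting the constant solution from each equation below, we obtain three facts, for any constant $s$.
\begin{itemize}
\item[(i)] $Wz=az+s$ if and only if $z_{ij}=z_i$ depends only on $i$ and $\sum_iz_i=s$.
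\item[(ii)] $Wz=(a-1)z+s$ if and only if $z_{ij}=z_j$ depends only on $j$ and $\sum_jz_j=s$.
\item[(iii)] $Wz=2a+1-z$ if and only if every row and every column of $z$ has average $1$.
\end{itemize}

\paragraph{Step 2: colors.}
A \emph{color} is a tuple $\chi=(\alpha,\xi,\beta,\eta,\gamma)$ with $\alpha\in\{1,\dots,a\}$, $\beta\in\{0,\dots,a\}$, and $\xi,\eta\in\{0,1\}$, subject to these conditions:
\begin{itemize}
\item if $\alpha=\beta$, then $\xi=\eta$;
\item if $\alpha\beta$ is an edge of $J$, then $\xi\eta=0$;
\item $\gamma=a$ if $\beta=\alpha$, $\gamma=1$ if $\beta=0$, and $\gamma=0$ otherwise.
\end{itemize}
Put $S=a(a+1)/2$. Call a coloring of $Q$ \emph{good} if its five coordinate matrices satisfy
\begin{equation}\label{eq:good}
W(\alpha,\xi,\beta,\eta,\gamma)=
\bigl(a\alpha+S,\ a\xi+k,\ (a-1)\beta+S,\ (a-1)\eta+k,\ 2a+1-\gamma\bigr).
\end{equation}
We claim that a good coloring exists if and only if $J$ has an independent set of size $k$.

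Given such a set, let $\alpha_i=\beta_i=i$ for $i\le a$, and let $\xi_i=\eta_i$ indicate whether $i$ is in the set. Put $\beta_{a+1}=\eta_{a+1}=0$. Give entry $(i,j)$ the color that begins with $(\alpha_i,\xi_i,\beta_j,\eta_j)$. By (i)--(iii), this coloring is good.

Conversely, take a good coloring. By (i) and (ii), $(\alpha,\xi)$ depends only on the row, $(\beta,\eta)$ depends only on the column, $\sum_i\xi_i=k$, and $\sum_j\beta_j=S>0$. So at most $a$ columns have $\beta_j=0$. By (iii), each row of $\gamma$ sums to $a+1$. Hence for each $i$ some column has $\beta_j=\alpha_i$. That column of $\gamma$ sums to $a$, so no other row has the value $\alpha_i$. The set $\{\alpha_i:\xi_i=1\}$ therefore has size $k$.

If $\alpha_i$ and $\alpha_{i'}$ belong to this set, choose $j$ with $\beta_j=\alpha_{i'}$. The color at $(i',j)$ gives $\eta_j=1$. The color at $(i,j)$ then shows that $\alpha_i\alpha_{i'}$ is not an edge of $J$. This proves the claim.

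\paragraph{Step 3: a labeling problem.}
Let $B=2a^2+1$ and $L=B^5$. Let $\code(\chi)$ be the integer whose base-$B$ digits are the coordinates of $\chi$. Let $\tau(\chi)$ be the integer whose digits are the coordinates on the right of~\eqref{eq:good}. All of these digits lie in $\{0,\dots,2a^2\}$. Both maps are injective, with values in $\{1,\dots,L-1\}$. The coordinates of a color are at most $a$, so adding at most $2a$ codes produces no carry and gives a sum less than $L$. In particular, a coloring is good exactly when $W\code(\chi)=\tau(\chi)$ at every entry.

Put $q=L-1$ and $h_0=a(a+1)L$. For $1\le h\le h_0$ and every color $\chi$, define
\[
f(Lh)=0,\qquad f\bigl(Lh-\tau(\chi)\bigr)=\code(\chi),
\]
and leave $f$ undefined elsewhere. The listed arguments are all distinct. Let
\[
\delta=|Q|\,|H_q|,\qquad r=\max\bigl\{L(h_0+1),\ \delta^{\lceil1/\epsilon\rceil}\bigr\},\qquad G=K_r[\,\overline Q\,].
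\]
If the labels $y$ on $G$ have total $K$, then the labels of the neighbors of $v$ sum to $K-(Wy)_v$. Here $W$ acts within the cell of $v$. We show that $G$ has an $f$-labeling if and only if a good coloring exists.

$(\Leftarrow)$ The codes of a good coloring have some total $h$ with $1\le h\le h_0$. Place these codes in each of $L$ cells, and label all other cells zero. Then $K=Lh$, and the result is an $f$-labeling.

$(\Rightarrow)$ In an $f$-labeling every label is zero or a code, so $0\le(Wy)_v<L$. Every neighbor sum is at most $Lh_0$, so $K<L(h_0+1)\le r$. Some cell is therefore labeled entirely zero. Its vertices have neighbor sum $K$, so $f(K)=0$. Thus $K$ is a positive multiple of $L$.

Now let $v$ be any vertex labeled zero. Then $L$ divides $K-(Wy)_v$, which forces $(Wy)_v=0$. Since $Q$ is connected, the whole cell of $v$ is labeled zero. As $K>0$, some cell is consequently labeled entirely by codes. At a vertex of that cell with color $\chi$ we have $(Wy)_v\equiv\tau(\chi)\pmod L$. Both sides lie in $\{0,\dots,L-1\}$, so they are equal. This cell carries a good coloring.

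\paragraph{Step 4: the game.}
Put $G_a=G[H_q]=K_r\bigl[\,\overline Q[H_q]\bigr]$. This graph depends only on $a$ and $\epsilon$, and its size is polynomial in $a$. It is $\delta$-nearly complete, with $\delta\le r^\epsilon\le|G_a|^\epsilon$. By Proposition~\ref{p:product}, it is a circulant with at most $1+3+6=10$ pair types. Theorem~\ref{th:label} gives, in polynomial time, a pattern $T$ such that $\BNPG(G_a,T)$ has a PSNE if and only if $J$ has an independent set of size $k$.
\end{proof}

\section{Conclusion}

We examined how far the results for public goods games on complete graphs extend when the players remain indistinguishable. Guaranteed existence fails with seven players. Under ETH, the best running time on $\delta$-nearly complete graphs is $2^{\delta}\poly(n)$ up to a polylogarithmic factor in the exponent, whether the players are arbitrary or indistinguishable. We did not optimize that factor. The problem is also NP-complete on graphs with at most ten pair types.

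Our hardness results take the benefit function as input, and their networks are lexicographic products. We leave open whether hardness holds on edge-transitive graphs or on circulants of prime order, and what the least number of pair types is at which it appears.

\end{document}
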